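# Sharp limits on collider bias for continuous post-treatment variables generated by independent mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons of treated and untreated individuals with the same value of a post-treatment variable are usually affected by collider bias. When the variable is a binary event generated by independent mechanisms, the bias is known to vanish among those without the event. We determine what independent mechanisms imply when the variable is continuous, possibly multivariate, and the way the mechanisms combine is unknown. We assume that treatment alters the variable's untreated value independently of unmeasured causes, that the variable's effect on the outcome does not interact with those causes on the difference or ratio scale, and that confounding is bounded by an unspecified constant. Under positivity, the bias then obeys explicit inequalities involving the log density ratio of the variable between the arms. Conversely, if treatment changes the variable's distribution, every bounded function that satisfies the inequalities strictly is the bias in a model that reproduces the data exactly. This gives closed-form bounds on a direct effect that is constant across levels, sharp up to their endpoints when the observed contrasts are bounded. Truncation by death is allowed if treatment prevents no deaths. We apply the results to the birth weight paradox.

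## 1. Introduction

Investigators often compare treatment groups within levels of a post-treatment variable, hoping to learn about a direct effect. Randomization does not protect this comparison: if the variable shares unmeasured causes with the outcome, conditioning on it creates collider bias [1]. In the birth weight paradox, for example, maternal smoking appears protective among small infants and harmful among larger ones [2–4].

Piccininni and Stensrud [5] described a setting in which the bias disappears. If treatment and the unmeasured causes produce a binary event through independent mechanisms, the comparison among individuals without the event identifies a conditional separable effect [6]. Neither the common causes nor proxies for them [7] have to be measured. A similar multiplicative condition has been used for instrumental variables [8]. These arguments depend on the variable being an event. Birth weight, blood pressure and most biomarkers are continuous, and we rarely know how treatment combines with their other causes.

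Other approaches need different information. There are formulas for collider bias among binary variables [9], and sharp bounds given sensitivity parameters chosen by the analyst [10]. Direct effects can be bounded among individuals whose mediator is unaffected by treatment [11], but this group may be empty for a continuous mediator. Fulcher et al. [12] obtain point identification from no-interaction assumptions, a linear effect of the mediator, and an effect of treatment on its variance. Nonlinear effects can be identified when treatment preserves the ranks of the variable and has no direct effect [13, 14]. The last restriction is relaxed in [15].

Here we keep the independence of mechanisms and a no-interaction assumption for the outcome, and leave all functional forms unspecified. For a continuous variable and bounded confounding, we characterize the possible collider biases, apart from boundary cases (Theorem 1). The characterization contains no sensitivity parameter. It gives explicit bounds on direct effects and, for binary outcomes, a criterion for whether collider bias alone can explain an observed pattern (Corollary 1). We also treat the case where a numerical limit on confounding is available (Theorem 2). To our knowledge, these characterizations are new.

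## 2. Setup and notation

Consider a trial with randomized treatment $A\in\{0,1\}$, where both arms have positive probability. An observational study can be treated in the same way within levels of sufficient baseline covariates.

The post-treatment variable $W$ takes values in $\mathcal W\cup\{\dagger\}$, where $\mathcal W$ is a standard Borel space such as $\mathbb R^p$. The value $\dagger$ denotes a truncating event, such as death, and may have probability zero. The outcome $Y$ is bounded and is defined when $W\ne\dagger$. For $B\subseteq\mathcal W$ and $w\in\mathcal W$, write
$$
P_a(B)=\Pr(W\in B\mid A=a),\qquad m_a(w)=\mathbb E(Y\mid W=w,A=a).
$$
We call $W$ *continuous* if $P_0$ has no atoms. There is *excess truncation* if $P_1(\mathcal W)<P_0(\mathcal W)$.

We consider two scales together. On the *difference scale*, $Y$ is numerical and $\varphi(z)=z$. On the *ratio scale*, $Y$ is binary and $\varphi(z)=e^z$.

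**Assumption 1.** The measures $P_0$ and $P_1$ are nonzero and have the same null sets. On the ratio scale, $m_0>0$ and $m_1>0$.

Two observable curves will appear throughout:
$$
d(w)=\varphi^{-1}\{m_1(w)\}-\varphi^{-1}\{m_0(w)\},\qquad
\ell(w)=\log R(w),\quad\text{where } R=\frac{dP_1}{dP_0}.
$$
The first is the mean difference or log risk ratio at level $w$. The second is positive at levels that treatment makes more common and negative at levels that it makes less common. Statements about functions of $w$ hold $P_0$-almost everywhere, and suprema and infima over $w$ are essential.

As in the literature on separable effects [5, 6, 16], we regard treatment as having a component $A_W$ that acts on $W$ and a component $A_Y$ that does not.

**Assumption 2.** Setting $A_W=a'$ and $A_Y=a$ gives potential outcomes $W^{a'}$ and $Y^{a',a}$. These are jointly independent of $A$, and the observed variables are $W=W^A$ and $Y=Y^{A,A}$.

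All potential outcomes for $Y$ are binary on the ratio scale. On the difference scale they are bounded, but no particular range is imposed in the two unobserved arms.

## 3. Independent mechanisms

To fix ideas, let $A$ be maternal smoking, $W$ birth weight in grams, and $Y$ infant death. Unmeasured factors $U$, including birth defects and nutrition, determine the weight $W^0$ that the infant would have without smoking. Smoking changes this weight through a process $\Delta$ that is unrelated to those factors.

**Assumption 3.** There are independent random elements $U$ and $\Delta$ and a measurable function $\Psi$ such that $W^0$ is a function of $U$,
$$
W^1=\Psi(W^0,\Delta),\qquad\text{and}\qquad \Psi(\dagger,\cdot)=\dagger .
$$

The function $\Psi$ and the distributions of $U$ and $\Delta$ are unknown. Thus the response to smoking may depend on $W^0$ in any way, but it has no further dependence on $U$. The last condition says that treatment prevents no truncating events, so $P_1(\mathcal W)\le P_0(\mathcal W)$.

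The assumption covers a common shift of the weight distribution, as discussed by Wilcox [2], any rank-preserving effect, and an independent random effect [17]. It also covers the binary mechanism in [5], with the arms labelled so that the event is at least as frequent under treatment. In that case $\mathcal W$ has one point, events that occur under control are absorbed into $W^0$, and $\Delta$ indicates an additional event.

Once $W$ has several levels, we must also say something about its effect on $Y$.

**Assumption 4.** There are a function $g$ and an integrable variable $H=H(U)$ such that, for $a'\in\{0,1\}$ and on the event $W^{a'}\neq\dagger$,
$$
\mathbb E(Y^{a',0}\mid U,\Delta)=
\begin{cases}
g(W^{a'})+H&\text{on the difference scale},\\[2pt]
e^{g(W^{a'})}\,H&\text{on the ratio scale}.
\end{cases}
$$
The function $h(w)=\varphi^{-1}\{\mathbb E(H\mid W^0=w)\}$ is bounded.

This is a no-interaction condition like those in [12], with $g$ unrestricted. When $Y$ indicates survival, the ratio version is a multiplicative survival model, in which $W$ and $U$ kill through independent mechanisms. The condition concerns only the two values of $W$ that an individual can take in the trial. It places no restriction on outcomes under $A_Y=1$.

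The function $h$ describes confounding. We do not need to know its bound, but some restriction is necessary. On the difference scale, a common shift combined with a linear $h$ can produce any constant bias.

## 4. Causal effects and collider bias

We use the conditional separable effect [6] at each level of the post-treatment variable.

**Definition 1.** For $w\in\mathcal W$,
$$
CSE(w)=\varphi^{-1}\{\mathbb E(Y^{1,1}\mid W^1=w)\}-\varphi^{-1}\{\mathbb E(Y^{1,0}\mid W^1=w)\}.
$$
The *collider bias* is $b(w)=d(w)-CSE(w)$.

In the example, $CSE(w)$ is the effect of the component of smoking that bypasses birth weight, among infants who would weigh $w$ under smoking. By Assumption 2,
$$
b(w)=\varphi^{-1}\{\mathbb E(Y^{1,0}\mid W^1=w)\}-\varphi^{-1}\{m_0(w)\}. \tag{1}
$$
Since $d$ is observed, finding the possible functions $b$ is equivalent to finding the possible functions $CSE$.

**Lemma 1.** Under Assumptions 1–4,
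$$
\varphi\{h(w)+b(w)\}=\mathbb E\big[\varphi\{h(W^0)\}\mid W^1=w\big].
$$

The bias arises because infants who weigh $w$ under smoking have the underlying prognosis associated with the weights they would otherwise have had. Under Assumption 3, $W^1$ carries no more information about this prognosis than $W^0$ does. The next lemma expresses that fact through Blackwell's convex-function inequality [18].

**Lemma 2.** Under Assumptions 1–4, let $\Phi\geq0$ be continuous and convex on $\varphi([\inf h,\sup h])$. Then
$$
\int R\,\Phi\{\varphi(h+b)\}\,dP_0\le\int\Phi\{\varphi(h)\}\,dP_0 .
$$
Without excess truncation, $\Phi$ need not be nonnegative.

Both lemmas are proved in Appendix A. If $\mathcal W$ has one point, Lemma 1 gives $b=0$. This recovers the validity of the survivor comparison in [5, Proposition 1].

## 5. Identification

Fix an observed distribution that satisfies Assumption 1 and $P_1(\mathcal W)\le P_0(\mathcal W)$. A function $b$ is *attainable* if it is the collider bias in some model that satisfies Assumptions 2–4 and has exactly this observed distribution.

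### 5.1. The attainable biases

Define two sets of real numbers.

| Setting | $\Lambda_L$ | $\Lambda_U$ |
|---|---|---|
| Difference scale | $[0,\infty)$ | $(-\infty,0]$ |
| Ratio scale, excess truncation | $[0,1]$ | $(-\infty,0]$ |
| Ratio scale, no excess truncation | $[0,1]$ | $(-\infty,0]\cup[1,\infty)$ |

**Theorem 1.**

(a) Every attainable $b$ is bounded and satisfies
$$
\inf_w\{b(w)+\lambda\ell(w)\}\le0\quad\text{for every }\lambda\in\Lambda_L, \tag{C1}
$$
$$
\sup_w\{b(w)+\lambda\ell(w)\}\ge0\quad\text{for every }\lambda\in\Lambda_U, \tag{C2}
$$
and, on the ratio scale,
$$
\sup_w m_0(w)e^{b(w)}\le1. \tag{C3}
$$

(b) Suppose that $W$ is continuous and $P_1\ne P_0$. Every bounded measurable $b$ that satisfies each of these inequalities strictly is attainable.

Part (a) is proved in Appendix A and part (b) in Appendix B.

Condition (C3) only says that a risk cannot exceed one. To see where the other conditions come from, choose $\Phi$ in Lemma 2 so that $\Phi\{\varphi(z)\}=e^{kz}$. Whenever this $\Phi$ is convex,
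$$
\int e^{kh}\big(e^{\ell+kb}-1\big)\,dP_0\le0. \tag{2}
$$
The unknown $h$ appears only as a positive weight. Hence $\ell+kb$ cannot be positive everywhere, however strong the confounding is.

The harder statement is part (b). Lemma 2 requires a single $h$ to satisfy an inequality for every convex function. Nevertheless, apart from boundary cases, it suffices to check the exponential functions one at a time, with $h$ eliminated.

A similar reduction occurs in catalytic majorization [19] and in large-sample comparisons of experiments [20]. We borrow from Turgut [19] the idea of encoding distributions as polynomials and multiplying them to obtain nonnegative coefficients. In those problems the two objects being compared are given, whereas here both depend on the unknown $h$.

### 5.2. Bounds on direct effects

Theorem 1 restricts the bias jointly across levels. It generally does not bound the bias on a small set of levels taken alone. It is therefore useful for hypotheses about the whole effect curve, for example that the effect is absent, never harmful, or constant. Define
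$$
\theta_L=\sup_{\lambda\in\Lambda_L}\ \inf_w\{d(w)+\lambda\ell(w)\},\qquad
\theta_U=\inf_{\lambda\in\Lambda_U}\ \sup_w\{d(w)+\lambda\ell(w)\}.
$$
On the ratio scale, replace $\theta_L$ by $\sup_w\log m_1(w)$ if the latter is larger.

**Corollary 1.**

(a) Under Assumptions 1–4,
$$
\sup_w CSE(w)\ge\theta_L\qquad\text{and}\qquad\inf_w CSE(w)\le\theta_U .
$$
In particular, a constant effect lies in $[\theta_L,\theta_U]$.

(b) Suppose that $W$ is continuous, $P_1\ne P_0$, and $d$ is bounded. For every $\theta\in(\theta_L,\theta_U)$, some model satisfying the assumptions reproduces the observed distribution and has $CSE\equiv\theta$. On the ratio scale, if this value is $\theta=0$, the model can be chosen so that $Y^{a',1}=Y^{a',0}$ for every individual.

See Appendix B for the proof. Without truncation, a constant $CSE$ equals the marginal direct effect $\varphi^{-1}(\mathbb EY^{1,1})-\varphi^{-1}(\mathbb EY^{1,0})$. Subtracting the interval from the total effect then gives equally sharp bounds on the indirect effect.

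On the difference scale, with $\ell$ and $d$ bounded, the bounds can be read from a plot. Take the convex hull of the essential range of $(\ell,d)$ and keep the part where $\ell\le0$. By the minimax theorem, its lowest and highest points have heights $\theta_L$ and $\theta_U$. Thus a contrast at a level that treatment makes more common counts only after it has been averaged with contrasts at levels that treatment makes less common.

### 5.3. A known limit on confounding

The preceding bounds can be driven by rare values of $W$, and approaching them may require strong confounding. An investigator may instead be willing to specify $M>0$ such that $\sup h-\inf h\le M$. Let $\mathcal B_M$ be the set of biases attainable under this restriction.

**Theorem 2.** Suppose that $W$ is continuous and, on the ratio scale, that $m_0\le e^{-M}$. A measurable function $b$ belongs to the closure of $\mathcal B_M$ in the supremum norm if and only if $|b|\le M$ and
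$$
\int\ \max_{z:\ z,\ z+b(w)\in[0,M]}\Big[\Phi\{\varphi(z)\}-R(w)\,\Phi\{\varphi(z+b(w))\}\Big]\,dP_0(w)\ \ge\ 0 \tag{3}
$$
for every continuous convex $\Phi\ge0$ on $\varphi([0,M])$.

The proof is in Appendix C. The theorem determines sharp bounds on any summary of the effect curve that is continuous in the supremum norm, including its average. The effect need not be constant.

## 6. The birth weight paradox without dichotomization

The analysis in [5] divides infants into two weight groups. If smoking also lowers weight within the normal range, and weight affects survival there, the comparison among normal-weight infants includes part of the effect through weight. Our results apply to weight as it is measured.

Wilcox [21] asked why the reversal is confined to small infants. Under our assumptions, it cannot hold uniformly across weights. Taking $\lambda=0$ in Theorem 1 gives $\inf b\le0\le\sup b$, so a direct effect that is nowhere protective requires $\sup d\ge0$.

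The other values of $\lambda$ create an asymmetry between levels. This is simplest to see with two levels on the difference scale. Suppose that smoking makes the level "low" more common and the level "normal" less common. Then (C1) and (C2) imply that the two biases cannot have the same strict sign, and that
$$
|b(\text{normal})|\le\frac{|\ell(\text{normal})|}{\ell(\text{low})}\,|b(\text{low})| .
$$
If the frequency of low weight rises from 6% to 12%, the factor is below 0.1. This holds even if smoking moves some infants from low to normal weight.

Now consider a hypothetical example with continuous weight, no truncation, and mortality on the ratio scale. Suppose that $R$ falls continuously from $3$ at the lowest weights to $1/3$ at the highest, that $m_0\le0.4$, and that
$$
\frac{m_1(w)}{m_0(w)}=1.4\,R(w)^{-1/2}.
$$
The observed risk ratio ranges from $0.81$ among the smallest infants to $2.42$ among the largest. Here
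$$
d+\lambda\ell=\log1.4+(\lambda-\tfrac12)\ell ,
$$
so Corollary 1 places a constant direct risk ratio between $1.40$ and $2.42$, and no narrower interval is valid. The lower bound is obtained at $\lambda=1/2$; both $\lambda=0$ and $\lambda=1$ would give only $0.81$. Even without a constant effect, the supremum of the direct risk ratio is at least $1.40$. Collider bias alone cannot explain these data.

This conclusion depends on Assumption 3. Exchanging the two arms and applying Corollary 1(b) produces a model for the same data with multiplicative risks and no direct effect. In that model it is $W^0$ that arises from $W^1$ through an independent mechanism. The direction of Assumption 3 must therefore come from subject-matter knowledge.

Finally, suppose it is also known that smoking never raises birth weight. Recoding all weights below a threshold as $\dagger$ then preserves our assumptions, provided weights above it have positive probability. A constant direct effect must lie within the range of $d$ above every such threshold. It therefore equals the limit of $d$ at the highest weights, if that limit exists. This is the continuous counterpart of the reliance on heavier infants in [5].

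## 7. Conclusion

Independent mechanisms restrict collider bias even when their functional form is unknown. For a continuous variable affected by treatment, under no interaction and bounded confounding, the restrictions are those of Theorem 1, apart from boundary cases. They turn two observable curves into bounds on direct effects.

We have not settled the boundary cases or studied estimation. The bounds remain valid for discrete variables but may not be sharp there. Our constructions also allow $g$ and $h$ to be discontinuous, so smoothness or shape restrictions could give narrower bounds.

## References

1. Hernán MA, Hernández-Díaz S, Robins JM. A structural approach to selection bias. *Epidemiology* 15:615–625, 2004.
2. Wilcox AJ. On the importance—and the unimportance—of birthweight. *International Journal of Epidemiology* 30:1233–1241, 2001.
3. Hernández-Díaz S, Schisterman EF, Hernán MA. The birth weight "paradox" uncovered? *American Journal of Epidemiology* 164:1115–1120, 2006.
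4. VanderWeele TJ. Commentary: Resolutions of the birthweight paradox: competing explanations and analytical insights. *International Journal of Epidemiology* 43:1368–1373, 2014.
5. Piccininni M, Stensrud MJ. Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837, 2026.
6. Stensrud MJ, Robins JM, Sarvet A, Tchetgen Tchetgen EJ, Young JG. Conditional separable effects. *Journal of the American Statistical Association* 118:2671–2683, 2023.
7. Park C, Stensrud MJ, Tchetgen Tchetgen EJ. Proximal causal inference for conditional separable effects. arXiv:2402.11020, 2024.
8. Liu J, Park C, Lee Y, Zhang Y, Yu M, Robins JM, Tchetgen Tchetgen EJ. The multiplicative instrumental variable model. arXiv:2507.09302, 2025.
9. Nguyen TQ, Dafoe A, Ogburn EL. The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods* 8, 2019.
10. Ding P, VanderWeele TJ. Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika* 103:483–490, 2016.
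11. Kwon S, Roth J. Testing mechanisms. arXiv:2404.11739, 2024.
12. Fulcher IR, Shi X, Tchetgen Tchetgen EJ. Estimation of natural indirect effects robust to unmeasured confounding and mediator measurement error. *Epidemiology* 30:825–834, 2019.
13. Torgovitsky A. Identification of nonseparable models using instruments with small support. *Econometrica* 83:1185–1197, 2015.
14. D'Haultfœuille X, Février P. Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83:1199–1210, 2015.
15. D'Haultfœuille X, Hoderlein S, Sasaki Y. Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics* 240, 2024.
16. Robins JM, Richardson TS. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 103–158. Oxford University Press, 2010.
17. Heckman JJ, Smith J, Clements N. Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. *Review of Economic Studies* 64:487–535, 1997.
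18. Blackwell D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24:265–272, 1953.
19. Turgut S. Catalytic transformations for bipartite pure states. *Journal of Physics A* 40:12185–12212, 2007.
20. Mu X, Pomatto L, Strack P, Tamuz O. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89:475–506, 2021.
21. Wilcox AJ. Invited commentary: the perils of birth weight—a lesson from directed acyclic graphs. *American Journal of Epidemiology* 164:1121–1123, 2006.
22. Hardy GH, Littlewood JE, Pólya G. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
23. Dvoretzky A, Wald A, Wolfowitz J. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1:59–74, 1951.
24. Einsiedler M, Mouat R, Tuncel S. When does a submodule of $(\mathbb R[x_1,\ldots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik* 140:267–283, 2003.

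## Appendix A. Proofs of the restrictions

*Proof of Lemma 1.* By Assumption 3, $\Delta$ is independent of $(H,W^0)$. Hence $\mathbb E(H\mid W^0,\Delta)=\varphi\{h(W^0)\}$ when $W^0\ne\dagger$. Assumption 4 then gives, on the event $W^{a'}\ne\dagger$,
$$
\mathbb E(Y^{a',0}\mid W^0,\Delta)=\varphi\{g(W^{a'})+h(W^0)\}.
$$
Taking $a'=0$ gives $m_0=\varphi(g+h)$. By Assumption 1, this identity also holds $P_1$-almost everywhere. Taking $a'=1$ and conditioning on $W^1$,
$$
\varphi\{g(w)+h(w)+b(w)\}\overset{(1)}{=}\mathbb E(Y^{1,0}\mid W^1=w)
=\mathbb E\big[\varphi\{g(w)+h(W^0)\}\mid W^1=w\big].
$$
Subtract $g(w)$ on the difference scale, or divide by $e^{g(w)}$ on the ratio scale. ∎

*Proof of Lemma 2.* By Lemma 1 and Jensen's inequality,
$$
\begin{aligned}
\int\Phi\{\varphi(h+b)\}\,dP_1
&\le\mathbb E\big[\Phi\{\varphi(h(W^0))\}\,1(W^1\ne\dagger)\big]\\
&\le\mathbb E\big[\Phi\{\varphi(h(W^0))\}\,1(W^0\ne\dagger)\big]
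=\int\Phi\{\varphi(h)\}\,dP_0 .
\end{aligned}
$$
The second inequality uses $\Phi\ge0$ and $\{W^1\ne\dagger\}\subseteq\{W^0\ne\dagger\}$. Without excess truncation these events agree almost surely, so that step is an equality for every $\Phi$. ∎

*Proof of Theorem 1(a).* Lemma 1 gives $\inf h\le h+b\le\sup h$, so $b$ is bounded. It also gives $\sup h+\inf b\le\sup h$ and $\inf h+\sup b\ge\inf h$. These are (C1) and (C2) for $\lambda=0$.

The function defined by $\Phi\{\varphi(z)\}=e^{kz}$ is positive. It is convex for all $k$ on the difference scale, and for $k\le0$ or $k\ge1$ on the ratio scale. For these $k$, Lemma 2 gives (2), and so $\inf(\ell+kb)\le0$. Dividing by $k>0$ gives (C1) with $\lambda=1/k$. Dividing by $k<0$ gives (C2) with $\lambda=1/k$.

On the ratio scale without excess truncation, we may also take $\Phi(x)=-x^k$ for $0<k\le1$. This reverses (2), so $\sup(\ell+kb)\ge0$. That is (C2) for $\lambda=1/k\ge1$.

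Finally, by (1), $m_0e^b$ is a conditional probability on the ratio scale. This gives (C3). ∎

## Appendix B. Construction of models with a given bias

A Laurent polynomial is a finite real linear combination of integer powers of $x$. We call a rational function *positive* if it is finite and strictly positive on $(0,\infty)$. We use two published results.

**Pólya's theorem** [22, Theorem 56]. If $p$ is a positive Laurent polynomial, then $(1+x)^np(x)$ has nonnegative coefficients for all sufficiently large $n$.

This is the two-variable case of the cited theorem. After removing a power of $x$, the constant and leading coefficients of $p$ are positive. Its homogenization is therefore positive on the closed first quadrant without the origin.

**The Dvoretzky–Wald–Wolfowitz theorem** [23]. Let $P$ be a finite atomless measure. Let $\alpha_1,\ldots,\alpha_n$ be nonnegative measurable functions that sum to one, and let $f_1,\ldots,f_n$ be integrable functions with values in a finite-dimensional space. There is a measurable partition $S_1,\ldots,S_n$ such that $\int_{S_i}f_i\,dP=\int\alpha_if_i\,dP$ for every $i$.

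Our first lemma reduces the construction of a causal model to finitely many inequalities.

**Lemma 3.** Let $G\subset\mathbb R$ be finite and let $h:\mathcal W\to G$ be measurable. Let $(q_z(w))_{z\in G}$ be measurable probability vectors such that
$$
\int q_z\,dP_1\le P_0(h=z)\qquad\text{for every }z\in G. \tag{4}
$$
On the ratio scale, suppose also that $m_0(w)e^{z-h(w)}\le1$ whenever $q_z(w)>0$. Then the function $b$ defined by $\varphi(h+b)=\sum_zq_z\varphi(z)$ is attainable in a model with this $h$.

*Proof.* Let $U=W^0$ have the distribution of $W$ in the control arm. If $W^0=\dagger$, put $W^1=\dagger$. If $h(W^0)=z$, draw $W^1$ from the measure
$$
\frac{q_z(w)\,P_1(dw)}{P_0(h=z)},
$$
which has mass at most one by (4), and assign the remaining probability to $\dagger$. Because the space is standard Borel, this draw can be written as $\Psi(W^0,\Delta)$ with an independent uniform variable $\Delta$. We have
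$$
\Pr\{W^1\in dw,\ h(W^0)=z\}=q_z(w)\,P_1(dw).
$$
Thus $W^1$ has the required distribution, and $q(w)$ is the conditional law of $h(W^0)$ given $W^1=w$.

Put $H=\varphi\{h(W^0)\}$, with $H=0$ if $W^0=\dagger$, and put $g=\varphi^{-1}(m_0)-h$. Using further independent noise, draw $Y^{a,a}$ from the observed conditional distribution in arm $a$ at level $W^a$. Set $Y^{0,1}=Y^{0,0}$.

On the difference scale, set $Y^{1,0}=g(W^1)+h(W^0)$. On the ratio scale, let $Y^{1,0}$ be Bernoulli with mean
$$
e^{g(W^1)+h(W^0)}=m_0(W^1)\,e^{h(W^0)-h(W^1)}\le1 .
$$
Finally, draw $A$ independently with its observed distribution. Assumptions 2–4 hold, the observed distribution is reproduced, and Lemma 1 gives the stated bias. ∎

The next lemma is related to the local-to-global positivity principle of Einsiedler et al. [24]. We need a normalization at $x=1$, and give a direct proof.

**Lemma 4.** Let $F_1,\ldots,F_J$ be Laurent polynomials with $\max_cF_c(x)>0$ for every $x>0$, and put $F=\sum_cF_c$. Suppose that either

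(i) $F(1)>0$, or

(ii) $F(1)=0$ and $\min_cF_c(x)<0$ for every $x>0$.

Then there are Laurent polynomials $\mu_c$ with nonnegative coefficients and $\mu_c(1)=1$ such that $\sum_c\mu_cF_c$ has nonnegative coefficients.

*Proof.* **Step 1.** We find positive rational functions $u_c$ with $\sum_cu_cF_c=1$.

A nonzero Laurent polynomial has finitely many positive roots. Hence there are $x_0>1$ and indices $c_+,c_-$ such that $F_{c_+}>0$ on $[x_0,\infty)$ and $F_{c_-}>0$ on $(0,1/x_0]$.

On $I=[1/(3x_0),3x_0]$, the continuous function $\sum_c\max(F_c,0)F_c$ is strictly positive. Approximate each $\sqrt{\max(F_c,0)}$ uniformly on $I$ by a polynomial $p_c$. For a close enough approximation and small $\varepsilon>0$, the function $S_0=\sum_c(p_c^2+\varepsilon)F_c$ is strictly positive on $I$. Define
$$
S(x)=S_0(x)+\Big(\frac{x}{2x_0}\Big)^nF_{c_+}(x)+(2x_0x)^{-n}F_{c_-}(x).
$$
On $I$, the second term is positive for $x\ge x_0$ and is uniformly $O(2^{-n})$ for $x\le x_0$. The third term behaves symmetrically. Thus $S>0$ on $I$ for large $n$.

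There are constants $\gamma,C,r>0$, not depending on $n$, such that $F_{c_+}\ge\gamma x^{-r}$ and $|S_0|+|F_{c_-}|\le Cx^r$ for $x\ge3x_0$. On this range, and for $n\ge2r$,
$$
S(x)\ge\big\{\gamma(3/2)^{n-2r}(2x_0)^{-2r}-C\big\}x^r,
$$
which is positive for large $n$. Replacing $x$ by $1/x$ handles $x\le1/(3x_0)$.

So $S$ is positive and is a combination of the $F_c$ with positive Laurent polynomials as multipliers. Dividing those multipliers by $S$ gives the $u_c$.

**Step 2.** We find positive rational functions $\nu_c$ with $\nu_c(1)=1$ such that $\sum_c\nu_cF_c$ is positive or identically zero.

In case (i), write $f=F(1)$ and set $\nu_c=1+u_c(F-f)^2/f$. Then
$$
\sum_c\nu_cF_c=\frac{F^2-fF+f^2}{f}>0 .
$$

In case (ii), apply Step 1 to the $-F_c$. This gives positive rational functions $v_c$ with $\sum_cv_cF_c=-1$. Put $V=\sum_cv_c$ and
$$
\nu_c=1+u_cVF^2+v_c(F+VF^2).
$$
Since $F+VF^2\ge-1/(4V)$, we have $\nu_c\ge3/4$. Also $\nu_c(1)=1$, and
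$$
\sum_c\nu_cF_c=F+VF^2-(F+VF^2)=0 .
$$

**Step 3.** Let $Q$ be a positive polynomial that is a common denominator of the $\nu_c$, scaled so that $Q(1)=1$. Put
$$
\mu_c(x)=\Big(\frac{1+x}{2}\Big)^nQ(x)\,\nu_c(x).
$$
By Pólya's theorem, for large $n$ every $\mu_c$ has nonnegative coefficients, and so does $\sum_c\mu_cF_c$. ∎

*Proof of Theorem 1(b).* We first choose a conditional law for $h(W^0)-h(W^1)$ given $W^1$. We then use Lemma 4 to find a function $h$ compatible with that law.

**Step 1: candidate laws.** For $s\ge0$, define a random variable $Z_s(w)$ with $\mathbb E\,\varphi\{Z_s(w)\}=\varphi\{b(w)\}$ as follows.

- On the difference scale, $Z_s(w)=b(w)\pm s$ with equal probabilities.
- On the ratio scale, $Z_s(w)=b(w)$ if $b(w)\ge0$. If $b(w)<0$, then $Z_s(w)=b(w)-s$ with probability $(1-e^{b(w)})/(1-e^{b(w)-s})$, and $Z_s(w)=0$ otherwise.

Let $t_s(w,k)=R(w)\,\mathbb E\,e^{kZ_s(w)}$, so that $t_0=e^{\ell+kb}$. We claim that, for each real $k$:

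$(*)$ For some $s$, $t_s(\cdot,k)<1$ on a set of positive measure.

$(**)$ Without excess truncation, for some $s$, $t_s(\cdot,k)>1$ on a set of positive measure.

For $k=0$ we have $t_s=R$. Both claims then follow from $P_1\ne P_0$ and the comparison of total masses.

On the difference scale with $k\ne0$, claim $(*)$ holds with $s=0$, by the strict version of (C1) or (C2) at $\lambda=1/k$. Claim $(**)$ holds because $t_s=t_0\cosh(ks)\to\infty$.

On the ratio scale, the same argument proves $(*)$ for $k<0$ and for $k\ge1$. Strict (C2) at $\lambda=1/k$ proves $(**)$ for $0<k\le1$. For the remaining cases, note that
$$
\lim_{s\to\infty}t_s(w,k)=e^{\ell(w)+b(w)}\,e^{(k-1)\max\{b(w),0\}}\qquad(k>0).
$$

- For $0<k<1$, the limit is below one on $\{\ell+b<0\}$. This set has positive measure by strict (C1) at $\lambda=1$.
- For $k>1$, the limit exceeds one on $\{\ell+b>0\}$. Without excess truncation, this set has positive measure by strict (C2) at $\lambda=1$.
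- For $k<0$, we have $t_s\to\infty$ on $\{b<0\}$. This set has positive measure by strict (C1) at $\lambda=0$.

In each case, countable additivity gives an integer $s$ for which the inequality holds on a set of positive measure. This proves the claims.

**Step 2: reduction to finitely many sets.** By the strict inequalities at $\lambda=0$, there are $\delta,C>0$ such that
$$
E_+=\{b\ge2\delta,\ |\ell|\le C\}\qquad\text{and}\qquad E_-=\{b\le-2\delta,\ |\ell|\le C\}
$$
have positive measure. Assign $s=0$ to both, and fix $K>C/\delta$.

For each $k\in[-K,K]$, shrink the set in $(*)$ so that $\log t_s(\cdot,k)$ is bounded away from zero on it, keeping its measure positive. The function $\log t_s(w,\cdot)$ is Lipschitz with constant $\sup|b|+s$. Hence it remains negative and bounded away from zero on this set throughout an open interval around $k$. The same argument applies to $(**)$.

By compactness, we obtain $\varepsilon>0$ and finitely many sets of positive measure, each with an assigned $s$, with the following property. For every $k\in[-K,K]$, we have $\log t_s\le-\varepsilon$ throughout one of the sets. Without excess truncation, we also have $\log t_s\ge\varepsilon$ throughout another.

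Since $P_0$ is atomless, we can shrink these sets, together with $E_+$ and $E_-$, until they are disjoint and still have positive measure. Assign $s=0$ to the remainder of $\mathcal W$. This gives a partition $E_1,\ldots,E_J$, and a variable $Z(w)=Z_s(w)$ determined by the cell that contains $w$.

**Step 3: rounding.** Choose $0<\eta\le\delta$ with $K\eta<\varepsilon$. On the ratio scale, also require $\sup m_0e^{b+\eta}\le1$, which is possible by strict (C3).

Round $Z(w)$ randomly to one of its two neighbours in $\eta\mathbb Z$, with probabilities that preserve the conditional mean of $\varphi\{Z(w)\}$. Values already in $\eta\mathbb Z$ are unchanged. Let $\kappa_j(w)$ be the probability that the rounded value is $j\eta$. Only finitely many integers $j$ occur over all $w$, and
$$
\sum_j\kappa_j(w)\,\varphi(j\eta)=\varphi\{b(w)\}. \tag{5}
$$
On the ratio scale, every rounded value is either zero or at most $b(w)+\eta$. Hence
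$$
m_0(w)e^{j\eta}\le1\quad\text{whenever }\kappa_j(w)>0. \tag{6}
$$

Define the Laurent polynomials
$$
T_w(x)=R(w)\sum_j\kappa_j(w)x^j,\qquad F_c(x)=\int_{E_c}\{1-T_w(x)\}\,dP_0(w).
$$
Write $x=e^{k\eta}$. If $|k|\le K$, then $\log T_w(x)$ differs from $\log t_s(w,k)$ by at most $K\eta<\varepsilon$, so the signs obtained in Step 2 are preserved. If $k>K$, then
$$
\log T_w(x)\ge k\delta-C>0\ \text{ on }E_+,\qquad \log T_w(x)\le C-k\delta<0\ \text{ on }E_- .
$$
If $k<-K$, these two signs are exchanged.

Therefore $\max_cF_c(x)>0$ for all $x>0$. Without excess truncation, also $\min_cF_c(x)<0$ for all $x>0$. Since $\sum_cF_c(1)=P_0(\mathcal W)-P_1(\mathcal W)$, Lemma 4 applies.

**Step 4: construction of $h$.** Let $\mu_c$ be given by Lemma 4. For $w\in E_c$, let $\alpha_i(w)$ be the coefficient of $x^i$ in $\mu_c$. These functions are nonnegative and sum to one, and only finitely many are nonzero. The coefficient of $x^j$ in $\sum_c\mu_cF_c$ is
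$$
\int\alpha_j\,dP_0-\sum_i\int\alpha_iR\,\kappa_{j-i}\,dP_0\ \ge\ 0 .
$$
Apply the Dvoretzky–Wald–Wolfowitz theorem, with every $f_i$ equal to the vector formed by $1$ and the functions $R\kappa_j$. It gives a measurable integer-valued function $i(w)$ with finite range such that
$$
\int\kappa_{j-i(w)}(w)\,dP_1(w)\le P_0\{w:i(w)=j\}\qquad\text{for every }j.
$$
Put $h(w)=\eta\,i(w)$ and $q_{j\eta}(w)=\kappa_{j-i(w)}(w)$. Then (4) holds, and (6) gives the additional condition of Lemma 3 on the ratio scale. By (5), $\sum_zq_z\varphi(z)=\varphi(h+b)$ on either scale. Lemma 3 shows that $b$ is attainable. ∎

*Proof of Corollary 1.* If $CSE\le\theta$, then $b\ge d-\theta$, and (C1) gives $\inf(d+\lambda\ell)\le\theta$ for all $\lambda\in\Lambda_L$. On the ratio scale, (C3) also gives $\log m_1\le CSE\le\theta$. Hence $\theta_L\le\theta$. Likewise, if $CSE\ge\theta$, then (C2) gives $\theta\le\theta_U$. This proves (a).

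If $\theta_L<\theta<\theta_U$, then $b=d-\theta$ is bounded and satisfies all the inequalities of Theorem 1 strictly. It is therefore attainable, and the resulting model has $CSE\equiv\theta$.

On the ratio scale with $\theta=0$, this model has $\mathbb E(Y^{1,0}\mid W^1=w)=m_1(w)$. Since the outcome is binary, replacing $Y^{1,1}$ by $Y^{1,0}$ leaves the observed distribution unchanged. The construction in Lemma 3 already has $Y^{0,1}=Y^{0,0}$. ∎

## Appendix C. Proof of Theorem 2

*Necessity.* Let $b\in\mathcal B_M$. By moving a constant from $h$ to $g$, we may assume that $0\le h\le M$. Lemma 1 gives $0\le h+b\le M$, so $|b|\le M$. Taking $z=h(w)$ in (3) and applying Lemma 2 proves the inequality.

Now suppose that $b_n\in\mathcal B_M$ and $b_n\to b$ uniformly. By compactness of $[0,M]$, the upper limit of the integrands in (3) is at most the integrand for $b$. All these integrands are bounded in absolute value by the integrable function $(1+R)\max\Phi$. The reverse Fatou lemma gives (3) for $b$.

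*Sufficiency.* Suppose that $|b|\le M$ and (3) holds. Fix a positive integer $n$, and put $\eta=M/n$ and $G=\{0,\eta,\ldots,M\}$.

Consider triples $\sigma=(y,y',q)$, where $y,y'\in G$ and $q$ is a probability vector on $G$ with at most two support points and $\sum_zq_z\varphi(z)=\varphi(y')$. There are finitely many such triples. Call $\sigma$ *permitted at $w$* if $|y'-y-b(w)|\le2\eta$. Since $|b|\le M$, at least one triple is permitted at each $w$.

Let $e_y$ be the unit vector at $y$. Let $\mathcal V\subset\mathbb R^G$ consist of the vectors
$$
\int\sum_{\sigma=(y,y',q)}\alpha_\sigma(w)\,\{e_y-R(w)q\}\,dP_0(w),
$$
where $\alpha(w)$ is a measurable probability vector supported on the triples permitted at $w$. These functions $\alpha$ form a convex, weak-star compact subset of a finite product of copies of $L^\infty(P_0)$. Since $R$ is integrable, $\mathcal V$ is convex and compact.

We claim that $\mathcal V$ contains a vector with nonnegative entries. Suppose not. Strict separation from the nonnegative orthant gives a vector $\psi\ge0$ such that
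$$
\max_{v\in\mathcal V}\psi\cdot v=\int\max_{\sigma\text{ permitted at }w}\{\psi_y-R(w)\,q\cdot\psi\}\,dP_0(w)<0. \tag{7}
$$
Let $\Phi$ be the greatest convex function on $\varphi([0,M])$ with $\Phi\{\varphi(z)\}\le\psi_z$ for all $z\in G$. It is nonnegative and continuous, and it is linear between consecutive points of $\varphi(G)$. For each $y'\in G$, there is a vector $q$ as above with $q\cdot\psi=\Phi\{\varphi(y')\}$.

Take any $z$ with $z,\ z+b(w)\in[0,M]$. Because $\Phi\circ\varphi$ is monotone between consecutive grid points, we can choose grid neighbours $y$ of $z$ and $y'$ of $z+b(w)$ such that
$$
\Phi\{\varphi(y)\}\ge\Phi\{\varphi(z)\},\qquad \Phi\{\varphi(y')\}\le\Phi\{\varphi(z+b(w))\}.
$$
The corresponding triple is permitted at $w$. Thus the integrand in (7) is at least the integrand in (3), a contradiction. This proves the claim.

Choose $\alpha$ that gives a nonnegative vector. Apply the Dvoretzky–Wald–Wolfowitz theorem, with $f_\sigma$ consisting of $e_y-Rq$ and the indicator that $\sigma$ is not permitted. We obtain a measurable choice $(y(w),y'(w),q(w))$, permitted almost everywhere, that gives the same vector.

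With $h(w)=y(w)$, nonnegativity of this vector is exactly (4). On the ratio scale, the additional condition of Lemma 3 follows from $m_0\le e^{-M}$. Hence $y'-y\in\mathcal B_M$, and $\sup|y'-y-b|\le2M/n$. Letting $n\to\infty$ completes the proof. ∎
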